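# On the Polynomiality of Shor's r-Algorithm Applied to the Multiplicative Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives polynomial iteration bounds for Shor's r-algorithm with any fixed dilation coefficient. Consider a linear program of size $L$ with $n$ variables and $m$ inequalities, a bounded feasible region, a given interior point and optimal value zero. Applied to the multiplicative penalty function of this program, the r-algorithm reaches objective value $2^{-L}$ in $O(mnL)$ iterations. The steps may be Wolfe steps, exact steps, or steps given by a formula. With the formula, an iteration takes $O(mn)$ arithmetic operations and solves no linear system. Under the same assumptions, the iteration bound extends to semidefinite programs and, with Wolfe steps and a factor $d^2$, to convex polynomial constraints of degree $d$. These results follow from a general theorem on convex functions $f$ for which a negative power of $f-\min f$ is convex along rays from a minimizer. The theorem also gives linear convergence on norms, on convex polynomials and self-concordant functions that attain their minima, and on analytic convex functions with bounded level sets. A polyhedral example shows that, for Wolfe steps, the radial hypothesis cannot be dropped.

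## 1. Introduction

The multiplicative penalty function of Iri and Imai [1] turns a linear program into the minimization of one smooth convex function. Imai [2] showed that Newton's method minimizes it in $O(m^4L)$ iterations with no exact line search. The analysis was continued by Iri [3], and Sturm and Zhang [4] obtained $O(mL)$ iterations. Each iteration solves a linear system.

The r-algorithm of Shor and Zhurbenko [5, 6] uses gradients only. After each step it dilates the space along the difference of the last two gradients. It has been used since 1971 on ill-conditioned and nonsmooth problems, where it is reported to reduce the error by a constant factor about every $n$ iterations. Its relative, the ellipsoid method, gave the first polynomial algorithm for linear programming, but much less is known about the r-algorithm itself.

Shor [6] proved convergence under assumptions on the limiting gradients. Burke, Lewis and Overton [7] proved a linear rate for quadratics in two variables. Linear rates for related dilation methods on strongly convex functions with Lipschitz gradients appear in [8]. Stalling and cycling in the nonsmooth case are described in [9, 10]. Among other variable metric methods, BFGS has been analyzed under a strengthened form of self-concordance [11], and a polynomial interior method that alternates Newton and quasi-Newton steps is given in [12]. We know of no earlier polynomial bound for the r-algorithm on linear programs.

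This paper shows that the multiplicative penalty function $F$ supplies such a bound. Imai's proof has two parts: a lower bound on the Newton decrement, taken from [1], and an estimate of how fast the Hessian changes. The first part has a radial form, namely that $1/F$ is convex along rays from an optimal solution. We show that the r-algorithm needs only this property.

More generally, let $f$ be convex, and let $(f-\min f)^{-K}$ be convex along rays from a minimizer, for some $K\ge1$. With Wolfe steps and fixed parameters, the r-algorithm then reaches accuracy $\varepsilon$ in
$$O\bigl(Kn\ln(2GR/\varepsilon)\bigr)$$
iterations, where $G$ bounds the subgradients and $R$ is the initial distance to the minimizer. The algorithm knows none of $K$, $G$, $R$. For bounded $K$ this is the rate observed in practice. It is also the rate of the center of gravity method, and is better by a factor $n$ than that of the ellipsoid method. The constant $K$ is $1$ for the penalty function of a linear or semidefinite program, and at most $d^2$ for a convex polynomial of degree $d$, whatever its coefficients.

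The proof follows the distance to the minimizer in the current metric, as in the analysis of the ellipsoid method. Radial energies were used recently by Xie [13] to prove convergence of BFGS on homogeneous and smooth-plus-homogeneous functions. We also compare a trace with a determinant, as Powell [14] did, and adapt the usual proof that a Lipschitz gradient is cocoercive. The new step is Lemma 3.1, which bounds the growth of the distance by the relative decrease of $f$.

We count iterations and arithmetic operations, not bit operations. The bound for linear programs matches the Newton method of [4] under ordinary linear algebra, and does not compete with the fastest known algorithms. The nonmonotone step rules of some implementations are not covered.

## 2. Preliminaries

We consider the problem
$$\min\ c^{\mathrm T}x\quad\text{s.t. } S(x)\succeq0,$$
where $x\in\mathbf R^n$, $c\ne0$, and $S(x)$ is a symmetric $m\times m$ matrix of one of two kinds.

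- **(A)** $S$ is affine. In this case we put $d=1$.
- **(B)** $S$ is diagonal, and its entries are concave polynomials of degree at most $d$, where $d\ge1$.

A linear program with constraints $Ax\ge b$ is the case $S(x)=\operatorname{diag}(Ax-b)$. Following [2], we assume:

1) The feasible region $X$ is bounded.
2) A point $x_0$ of $X^\circ=\{x\mid S(x)\succ0\}$ is given.
3) The optimal value is zero.

Let $L\ge1$ be such that $2^L$ bounds $\|c\|$, $\|S(x_0)^{-1}\|$, the diameter of $X$ and, on $X$, the quantities $c^{\mathrm T}x$, $\|S(x)\|$ and the norms of the derivatives of $S$ in unit directions. For a linear program with integer data, $L$ may be taken as a constant multiple of the input size, counting $x_0$ as input.

The multiplicative penalty function is
$$F(x)=(c^{\mathrm T}x)^{m+1}/\det S(x)\qquad(x\in X^\circ).$$
We fix an optimal solution $x^*$, put $F(x^*)=0$, and put $F=+\infty$ at all other points outside $X^\circ$.

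**The r-algorithm.** Let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be convex, with a minimizer $x^*$ and minimum $f^*$. Fix a dilation coefficient $\alpha>1$ and let $H_0=I$. With subgradients $g_k\in\partial f(x_k)$ and step sizes $t_k>0$, the algorithm sets
$$s_k=-t_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$
$$H_{k+1}=H_k-(1-\alpha^{-2})\frac{H_ky_ky_k^{\mathrm T}H_k}{y_k^{\mathrm T}H_ky_k}.$$
It stops at a minimizer. For $f=F$ it also stops if the search ray leaves $X$ at an optimal point. We write
$$\Delta_k=f(x_k)-f^*,\qquad\delta_k=-g_k^{\mathrm T}s_k,\qquad B_k=H_k^{-1},\qquad Q_k=(x_k-x^*)^{\mathrm T}B_k(x_k-x^*).$$

Fix $0<\rho_1<1$ and $0\le\rho_2<1$. A *Wolfe step* is one that satisfies
$$f(x_{k+1})\le f(x_k)-\rho_1\delta_k,\tag{W1}$$
$$g_{k+1}^{\mathrm T}s_k\ge-\rho_2\delta_k.\tag{W2}$$
For the differentiable functions considered below, such steps exist when $\rho_1<\rho_2$. An *exact step* minimizes $f$ on the search ray. For $f=F$ in case (A), the *explicit step* is
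$$t_k=\frac{g_k^{\mathrm T}H_kg_k}{16\,(H_kg_k)^{\mathrm T}\nabla^2F(x_k)(H_kg_k)}.$$
We put $C=21\alpha^2/(1-\rho_2)^2$. Constants in $O(\cdot)$ for iteration counts depend only on $\alpha,\rho_1,\rho_2$.

**Regularity.** For $K\ge1$ and $\ell>0$, we call $f$ *$K$-regular up to level $\ell$* if, for every vector $u$, the function
$$t\mapsto\min\{f(x^*+tu)-f^*,\ \ell\}^{-K}$$
is convex on $t>0$. Here $0^{-K}=+\infty$. The condition does not require $f$ to be differentiable.

## 3. Main Propositions

**Claim 3.1.** If $\Delta_k>0$ and (W2) holds, then $y_k\neq0$ and
$$B_{k+1}=B_k+(\alpha^2-1)\frac{y_ky_k^{\mathrm T}}{y_k^{\mathrm T}H_ky_k}\preceq\alpha^2B_k,\qquad\det B_{k+1}=\alpha^2\det B_k.\quad\square$$

**Lemma 3.1.** Let $\Delta_k>0$, let (W2) hold, and let $f$ be $K$-regular up to level $2\Delta_k$. Then
$$Q_{k+1}\le\bigl(1+K\delta_k/\Delta_k\bigr)^{C}Q_k.\quad\square$$

**Lemma 3.2.** Let $N\ge1$. Suppose that (W2), $\Delta_k\ge\varepsilon>0$ and $Q_k\le\bar Q$ hold for $k<N$, and that $\|g_k\|\le G$ for $k\le N$. Then
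$$N\le\frac n{\ln\alpha}\ln\frac{CG^2\bar Q}{\varepsilon^2}.\quad\square$$

**Theorem 3.1.** Let $K\ge1$ and $M\ge0$. Suppose that $f$ is $(K+M\ell)$-regular up to level $\ell$ for every $\ell\in(0,2\Delta_0]$. Suppose that the first $N$ steps are Wolfe steps, that $\Delta_N\ge\varepsilon>0$, and that $\|g_k\|\le G$ for $k\le N$. Then, with $R=\|x_0-x^*\|$,
$$N\le\frac n{\ln\alpha}\left[\frac C{\rho_1}\Bigl(K\ln\frac{\Delta_0}\varepsilon+2M\Delta_0\Bigr)+\ln\frac{CG^2R^2}{\varepsilon^2}\right].$$
The bound remains valid if (W1) is replaced by $\Delta_{k+1}\le\Delta_k$ together with
$$\ln\Bigl(1+\frac{(K+2M\Delta_k)\delta_k}{\Delta_k}\Bigr)\le\frac1{\rho_1}\Bigl(K\ln\frac{\Delta_k}{\Delta_{k+1}}+2M(\Delta_k-\Delta_{k+1})\Bigr).\quad\square\tag{W1$'$}$$

The next lemma lists functions to which the theorem applies. Self-concordance is meant in the standard sense [15]: $|\varphi'''|\le2(\varphi'')^{3/2}$ on every line, and the function tends to infinity at the boundary of its domain.

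**Lemma 3.3.**

(a) $F$ is convex, and is $d^2$-regular up to every level.

(b) Let $f(x)=q(x)+\pi(x-x^*)$, where $q$ is a convex polynomial of degree at most $d$, $d\ge2$, $\pi$ is a finite sublinear function, and $x^*$ minimizes $f$. Then $f$ is $(d^2/4)$-regular up to every level.

(c) A self-concordant function with a minimizer and positive definite Hessian is $(1+\ell)$-regular up to level $\ell$, for every $\ell$.

(d) Let $f$ be convex and real analytic on $\mathbf R^n$, with bounded level sets. For every $\ell$ there is a $K$ such that $f$ is $K$-regular up to level $\ell$. $\square$

**Lemma 3.4.** For $F$ in case (A), the explicit step is a Wolfe step with $\rho_1=7/8$ and $\rho_2=39/40$. An exact step that does not reach a minimizer satisfies (W2) with $\rho_2=0$, and also satisfies

(a) (W1′) with $K=1$, $M=0$, $\rho_1=1/8$, for $F$ in case (A);

(b) (W1) with $\rho_1=1/d^2$, for a convex polynomial of degree at most $d$, $d\ge2$;

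(c) (W1′) with $K=M=1$, $\rho_1=1/18$, for a function as in Lemma 3.3(c). $\square$

**Theorem 3.2.** Under assumptions 1)–3), apply the r-algorithm with Wolfe steps to $F$, starting at $x_0$. Within $O(d^2mnL)$ iterations it finds a feasible point with $c^{\mathrm T}x\le2^{-L}$. In case (A), the bound $O(mnL)$ holds with Wolfe steps, exact steps or explicit steps. For a linear program with explicit steps, the total is $O(m^2n^2L)$ arithmetic operations. $\square$

For a linear program with integer data, the usual rounding then gives an optimal vertex. In case (B), the logarithmic barrier need not be self-concordant, as $-\ln(1-x^4)$ shows.

**Corollary 3.1.** Let the r-algorithm use Wolfe steps.

(a) Let $f$ be as in Lemma 3.3(b), with subgradients bounded by $G$ on the initial level set. For $\varepsilon\le\Delta_0$, accuracy $\varepsilon$ is reached in $O(d^2n\ln(2GR/\varepsilon))$ iterations. If $\pi=0$, exact steps give the same bound with $d^4$ in place of $d^2$.

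(b) Let $f$ be as in Lemma 3.3(c), and let $\kappa$ be the condition number of $\nabla^2f(x^*)$. For $\varepsilon\le1/2$, accuracy $\varepsilon$ is reached in $O(n(\Delta_0+\ln(\kappa/\varepsilon)))$ iterations. This also holds with exact steps.

(c) If $f$ is as in Lemma 3.3(d), then $\Delta_k\to0$ R-linearly, even when the Hessian at the minimizer is singular. $\square$

Part (a) includes every norm. Finally, the r-algorithm can fail on a linear program that is written as a maximum of affine functions.

**Proposition 3.1.** Let $\alpha>1$, let $\rho_1,\rho_2\in(0,1)$, and put $\mu=1-\rho_2$. The function
$$f(u,v)=\max\{u+v,\ v-\mu u,\ u-\mu v,\ -1\}$$
has minimum $-1$. There is a run with $H_0=I$ and Wolfe steps that converges to the origin, where $f=0$. $\square$

## 4. Proofs

We write $\|v\|_B=(v^{\mathrm T}Bv)^{1/2}$ and $\bar\rho=1-\rho_2$. When one iteration is considered, we drop the index $k$, mark the next iterate by $+$, and put
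$$h=x-x^*,\qquad\psi=g^{\mathrm T}h,\qquad\sigma=y^{\mathrm T}s.$$
Convexity gives $\psi\ge\Delta$, and (W2) gives $\sigma\ge\bar\rho\,\delta$.

**Proof of Claim 3.1:** Since $\Delta>0$, we have $g\neq0$ and $\delta>0$. Hence $\sigma>0$ and $y\ne0$. The rest follows from the Sherman–Morrison formula, the Cauchy–Schwarz inequality and the determinant formula for a rank-one update. $\square$

We have $\|s\|_B=\delta/\|g\|_H$, $\psi\le\|g\|_H\sqrt Q$ and $\sigma\le\|y\|_H\|s\|_B$. Therefore
$$\|s\|_B\le\frac\delta\psi\sqrt Q,\qquad\|y\|_H\ge\frac{\sigma\psi}{\delta\sqrt Q}.\tag{1}$$

**Proof of Lemma 3.1:** Put $\theta=K\delta/\Delta$. By (1), $\|s\|_B\le\theta\sqrt Q$. Since $h^{\mathrm T}Bs=-t\psi\le0$,
$$\|h+s\|_B^2\le(1+\theta^2)Q.\tag{2}$$
If $\theta>1$, Claim 3.1 gives $Q_+\le\alpha^2(1+\theta^2)Q$. This is at most $(1+\theta)^CQ$, because $2^{C-2}\ge\alpha^2$. From now on let $\theta\le1$.

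We first bound $f$ from above on the ray through $x$. The function
$$\phi(r)=\min\{f(x^*+rh)-f^*,\ 2\Delta\}^{-K}$$
is convex. Near $r=1$, the subgradient inequality gives $\phi(r)\le(\Delta+(r-1)\psi)^{-K}$, with equality at $r=1$. So the tangent to the right side at $r=1$ is a supporting line of $\phi$.

Let $|\mu|\le1/(3K)$ and $\lambda=\mu\Delta/\psi$, so that $|\lambda|<1$. The supporting line gives $\phi(1+\lambda)\ge\Delta^{-K}(1-K\mu)$. By Bernoulli's inequality,
$$\min\{f(x+\lambda h)-f^*,\ 2\Delta\}\le\Delta(1-K\mu)^{-1/K}\le\Delta\Bigl(1+\frac\mu{1-K\mu}\Bigr).$$
The right side is at most $\frac32\Delta$, so the minimum is attained by its first entry. Consequently
$$f(x+\lambda h)\le f(x)+\mu\Delta+\tfrac32K\mu^2\Delta.$$

Next we bound the same value from below, using the subgradient inequalities at $x_+$ and at $x$:
$$f(x+\lambda h)\ge f(x_+)+g_+^{\mathrm T}(\lambda h-s)\ge f(x)+\lambda\psi+\lambda y^{\mathrm T}h-\sigma.$$
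As $\lambda\psi=\mu\Delta$, the two bounds give
$$\lambda\,y^{\mathrm T}h\le\sigma+\tfrac32K\mu^2\Delta.$$
Take $|\mu|=\sqrt\theta/(3K)$, with the sign of $y^{\mathrm T}h$. Then
$$\frac{|y^{\mathrm T}h|}\psi\le3\sqrt\theta\,\frac\sigma\delta+\frac{\sqrt\theta}2\le\frac{7\sqrt\theta}{2\bar\rho}\cdot\frac\sigma\delta.$$
By (1), it follows that $|y^{\mathrm T}h|/\|y\|_H\le\frac7{2\bar\rho}\sqrt{\theta Q}$. Also $|y^{\mathrm T}s|/\|y\|_H\le\|s\|_B\le\sqrt{\theta Q}$. With Claim 3.1 and (2),
$$Q_+=\|h+s\|_B^2+(\alpha^2-1)\frac{(y^{\mathrm T}(h+s))^2}{\|y\|_H^2}\le\Bigl(1+\theta^2+\frac{81(\alpha^2-1)}{4\bar\rho^2}\theta\Bigr)Q.$$
This is at most $(1+C\theta)Q\le(1+\theta)^CQ$. $\square$

**Proof of Lemma 3.2:** By (1), $\|y_k\|_{H_k}\ge\bar\rho\,\varepsilon/\sqrt{\bar Q}$. Also $\|y_k\|\le2G$. Put $u=(N\ln\alpha)/n$. Claim 3.1 and the arithmetic–geometric mean inequality give
$$ne^{2u}=n(\det B_N)^{1/n}\le\operatorname{tr}B_N\le n+\frac{4N(\alpha^2-1)G^2\bar Q}{\bar\rho^2\varepsilon^2}.$$
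Now $\alpha^2-1\le2\alpha^2\ln\alpha$ and $e^{2u}-1\ge2ue^u$. Hence $e^u\le4\alpha^2G^2\bar Q/(\bar\rho\varepsilon)^2\le CG^2\bar Q/\varepsilon^2$. $\square$

**Proof of Theorem 3.1:** Condition (W1) gives $\delta_k\le(\Delta_k-\Delta_{k+1})/\rho_1$. This implies (W1′), since $\ln(1+z)\le z$ and $1-z\le\ln(1/z)$.

Apply Lemma 3.1 at step $k$ with $K+2M\Delta_k$ in place of $K$. The right sides of (W1′) telescope, so for all $k\le N$,
$$Q_k\le R^2\exp\Bigl[\frac C{\rho_1}\Bigl(K\ln\frac{\Delta_0}\varepsilon+2M\Delta_0\Bigr)\Bigr].$$
Lemma 3.2 gives the bound for $N\ge1$. For $N=0$ it holds because $\varepsilon\le\Delta_0\le GR$. $\square$

To prove Lemmas 3.3 and 3.4, we need two more claims. We write $p(t)=f(x^*+tu)-f^*$. This function is convex and nondecreasing on $t\ge0$, and $p(t)\le tp'(t)$ where it is differentiable.

**Claim 4.1.** Suppose that, on every ray, $p$ is continuous from $t>0$ into $[0,\infty]$. Suppose also that, wherever $0<p<\ell$, it is twice differentiable with $pp''\le(K+1)(p')^2$. Then $f$ is $K$-regular up to level $\ell$.

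*Proof:* On the interval where $0<p<\ell$, the function $p^{-K}$ is nonincreasing, and
$$(p^{-K})''=Kp^{-K-2}\bigl((K+1)(p')^2-pp''\bigr)\ge0.$$
Extending it by $+\infty$ on the left and by the constant $\ell^{-K}$ on the right preserves convexity. $\square$

Since $u$ can be rescaled, it is enough to check the inequality at $t=1$.

**Claim 4.2.** Let $z$ be a polynomial of degree at most $d-2$ that is nonnegative on $\mathbf R$. On every bounded interval $J$ of positive length,
$$\max_Jz\le\frac{d^2}{4|J|}\int_Jz.$$

*Proof:* We may take $J=[0,1]$. The polynomial $z$ is a sum of squares of polynomials $P$ of degree at most $r=\lfloor d/2\rfloor-1$. The $j$-th orthonormal Legendre polynomial on $J$ has square at most $2j+1$. By the Cauchy–Schwarz inequality, $P(t)^2\le(r+1)^2\int_JP^2$ on $J$. $\square$

**Proof of Lemma 3.3:** (a) The function $(\det S)^{1/m}$ is concave on $X^\circ$. The function $(a,b)\mapsto a^{m+1}/b^m$ is convex for $a,b>0$ and nonincreasing in $b$. So $F$ is convex on $X^\circ$. For $x\in X^\circ$ and $0<t\le1$, we have $S((1-t)x^*+tx)\succeq tS(x)$, and hence $F((1-t)x^*+tx)\le tF(x)$. Thus the extended function is convex too.

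On a ray that misses $X^\circ$ we have $p=\infty$. Consider the ray with $u=x-x^*$, where $x\in X^\circ$. Up to a positive constant,
$$p(t)=t^{m+1}\Big/\prod_{i=1}^me_i(t),$$
where the $e_i$ are concave polynomials of degree at most $d$ with $e_i(0)\ge0$ and $e_i(1)>0$. In case (B) they are the diagonal entries of $S$. In case (A) they are $(1-t)\lambda_i+t$, where the $\lambda_i\ge0$ are the eigenvalues of $S(x)^{-1}S(x^*)$. The function $p$ tends to infinity where the ray leaves $X^\circ$.

Put $\chi_i=1-e_i'(1)/e_i(1)$ and $\chi=\sum_i\chi_i$. Claim 4.2, applied to $-e_i''$ on $[\frac12,1]$, gives
$$\chi_ie_i(1)=e_i(0)-\int_0^1te_i''(t)\,dt\ge-\frac{e_i''(1)}{d^2}\ge0.$$
At $t=1$ we therefore have $(\ln p)'=1+\chi$ and
$$(\ln p)''=-(m+1)+\sum_i(1-\chi_i)^2-\sum_i\frac{e_i''(1)}{e_i(1)}\le\chi^2+d^2\chi\le d^2(1+\chi)^2.$$
This says that $pp''\le(d^2+1)(p')^2$, and Claim 4.1 applies.

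(b) On $t\ge0$, the function $p$ agrees with a convex polynomial of degree at most $d$ whose derivative at $0$ is nonnegative. Claim 4.2 gives $p''(1)\le\frac{d^2}4p'(1)$. Since $p(1)\le p'(1)$, Claim 4.1 applies.

(c) Put $r=p''(1)^{1/2}$. Self-concordance says that $(p'')^{-1/2}$ is 1-Lipschitz. Hence
$$p'(1)\ge\int_0^1\frac{r^2\,dt}{(1+(1-t)r)^2}=\frac{r^2}{1+r}.$$
Using $rp'\le(r^2+(p')^2)/2$, we obtain $p''\le2p'+(p')^2$ at $t=1$. Thus $pp''\le(2+p)(p')^2$, and Claim 4.1 applies.

(d) Let $u$ range over unit vectors, and put $z_u=p''\ge0$. No $z_u$ vanishes to infinite order at $0$, since otherwise $f$ would be constant on a line. By compactness, there are $r$ and $c_0>0$ such that $\max_{j\le r}|z_u^{(j)}(0)|/j!\ge c_0$ for all $u$.

For $t\le1$, let $T$ be the Taylor polynomial of degree $r$ of $\tau\mapsto z_u(t\tau)$ at $0$. Its largest coefficient has absolute value $\|T\|\ge c_0t^r$. The remainder on $[0,1]$ is $O(t^{r+1})$, uniformly in $u$. All norms on polynomials of degree at most $r$ are equivalent. So there are $t_0,C_1>0$ such that, for $0<t\le t_0$,
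$$p''(t)\le C_1\|T\|,\qquad p'(t)=t\int_0^1z_u(t\tau)\,d\tau\ge t\|T\|/C_1.$$
Thus $tp''/p'$ is bounded for $t\le t_0$. By compactness it is also bounded on the rest of the level set. Since $p\le tp'$, Claim 4.1 applies. $\square$

**Proof of Lemma 3.4:** We first treat $F$ in case (A). For a descent direction $\xi$ at $x$,
$$\varphi(t)=\frac{F(x+t\xi)}{F(x)}=\frac{(1+\gamma t)^{m+1}}{\prod_{i=1}^m(1+u_it)}.$$
Here $\gamma=c^{\mathrm T}\xi/c^{\mathrm T}x$, and the $u_i$ are the real eigenvalues of $S(x)^{-1}(S(x+\xi)-S(x))$. Put
$$w_i=u_i-\gamma,\qquad\tau=\frac t{1+\gamma t},\qquad\lambda=-\varphi'(0)=\sum_{i=1}^mw_i-\gamma.$$
Then $1+u_it=(1+\gamma t)(1+w_i\tau)$. Differentiating $\ln\varphi$ twice gives
$$\frac{\varphi''}\varphi=\Bigl(\sum_{i=1}^mW_i\Bigr)^2+\sum_{i=1}^mW_i^2,\qquad W_i=\frac{u_i}{1+u_it}-\frac\gamma{1+\gamma t}=\frac{w_i}{(1+\gamma t)^2(1+w_i\tau)}.\tag{3}$$

*The explicit step.* Let $\nu^2=\varphi''(0)$. As $X$ is bounded, the $u_i$ take both signs, so $|\gamma|\le\max_i|w_i|$. By (3), $|\gamma|\le\nu$, $|w_i|\le\nu$ and $\lambda\le\sqrt2\,\nu$. The explicit step is $t^\circ=\lambda/(16\nu^2)$.

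For $0\le t\le t^\circ$ we have $|\gamma t|\le\nu t<0.09$ and $\nu\tau<0.1$. So the segment lies in $X^\circ$, and
$$\sum_{i=1}^m\Bigl|\frac{w_i}{1+w_i\tau}-w_i\Bigr|\le\frac{\tau\nu^2}{0.9}\le\frac\nu9.$$
Therefore the vector $(1+\gamma t)^2(\sum_iW_i,W_1,\dots,W_m)$ is within $0.16\,\nu$ of its value at $t=0$, which has norm $\nu$. By (3),
$$0.49\,\nu^2\le\varphi''/\varphi\le2\nu^2.$$
While $\varphi'\le0$, we have $\varphi\le1$, and hence $\varphi'\le-\lambda+2\nu^2t^\circ=-\frac78\lambda$. By continuity this holds on all of $[0,t^\circ]$, which proves (W1). By convexity, $\varphi\ge1-\lambda t^\circ\ge\frac78$. Hence
$$\varphi'(t^\circ)-\varphi'(0)\ge0.49\cdot\tfrac78\,\nu^2t^\circ\ge\lambda/40,$$
which proves (W2).

*Exact steps.* Take $\xi=s_k$, so that the derivative along the line vanishes at $t=1$. This gives (W2) with $\rho_2=0$ in all three cases.

(a) Put $w_0=-\gamma$, so that $\varphi=\prod_{i=0}^m(1+w_i\tau)^{-1}$. Let $z_i=1/(1+w_i\tau)>0$ at $t=1$. Then $z_0=1+\gamma$, and stationarity says that $\sum_{i=0}^m(z_i-1)=0$. With $\omega(z)=z-1-\ln z\ge0$, it follows that
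$$D:=\ln\frac{\Delta_k}{\Delta_{k+1}}=\sum_{i=0}^m\omega(z_i),\qquad\frac{\delta_k}{\Delta_k}=\lambda=z_0\sum_{i=0}^m\Bigl(z_i-2+\frac1{z_i}\Bigr).$$
We have $z\le2e^{\omega(z)}$, because $z^2e^{1-z}\le4/e$. We also have $z-1+1/z\le e^{3\omega(z)}$. Indeed, $3\omega(z)-\ln(z-1+1/z)$ vanishes at $z=1$, and its derivative
$$\frac{z-1}z\cdot\frac{3z^2-4z+2}{z^2-z+1}$$
has the sign of $z-1$. Hence $\lambda\le2e^D(e^{3D}-1)\le e^{8D}-1$, which is (W1′).

For (b) and (c), let $\varphi(t)=f(x_k+ts_k)$ and $D=\Delta_k-\Delta_{k+1}$. Then $\delta_k=\int_0^1\varphi''$ and $D=\int_0^1t\varphi''$. For every $\eta\in(0,1)$,
$$\delta_k\le\int_0^\eta\varphi''+D/\eta.\tag{4}$$

(b) Take $\eta=2/d^2$. By Claim 4.2, the integral in (4) is at most $\delta_k/2$. So $\delta_k\le d^2D$.

(c) Put $r=\varphi''(0)^{1/2}$ and $v=r/(1+r)$. From $\varphi''(t)\ge r^2/(1+tr)^2$ we get $D\ge\ln(1+r)-v\ge v^2/2$. In particular, $1+r\le e^{D+1}$. Take $\eta=1/(2+2r)$, so that $\varphi''\le4r^2$ on $[0,\eta]$. Then (4) gives
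$$\delta_k\le2v^2(1+r)+2D(1+r)\le6D(1+r)\le17De^D.\tag{5}$$
Consequently,
$$\ln\bigl(1+(\Delta_k^{-1}+2)\delta_k\bigr)\le D+17(\Delta_k^{-1}+2)D\le18\Bigl(\ln\frac{\Delta_k}{\Delta_{k+1}}+2D\Bigr).\quad\square$$

**Proof of Theorem 3.2:** We have $F(x_0)\le2^{(2m+1)L}$ and $R\le2^L$. Suppose that $c^{\mathrm T}x_k>2^{-L}$ for all $k\le N$. Then $F(x_k)\ge\varepsilon:=2^{-(2m+1)L}$.

Since $F(x_k)\le F(x_0)$, we have $\det S(x_k)\ge2^{-(3m+2)L}$. So the least eigenvalue of $S(x_k)$ is at least $2^{-(4m+1)L}$. It follows that
$$\|g_k\|\le F(x_0)\bigl((m+1)2^{2L}+m\,2^{(4m+2)L}\bigr)=2^{O(mL)}.$$
Theorem 3.1, with Lemma 3.3(a) and Lemma 3.4, now gives $N=O(d^2mnL)$.

For a linear program, the gradient and the explicit step take $O(mn)$ operations, the latter by (3). The update of $H_k$ takes $O(n^2)$ operations, and $n\le m$ because $X$ is bounded. $\square$

**Proof of Corollary 3.1:** Part (a) follows from Theorem 3.1, Lemmas 3.3(b) and 3.4(b), and $\Delta_0\le GR$. For (c), the initial level set is compact, so $G$ is finite. Apply Theorem 3.1 with $\varepsilon=\Delta_N$.

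For (b), take $K=M=1$. It remains to bound $GR$. Let $\|\cdot\|_*$ be the norm defined by $\nabla^2f(x^*)$. The standard estimates [15] give
$$f(x^*+v)-f^*\ge\|v\|_*-\ln(1+\|v\|_*),$$
and $f(x^*+v)-f^*\le1$ when $\|v\|_*\le\frac12$. The first shows that $\|x_0-x^*\|_*\le2\Delta_0+1$.

Inequality (5), applied to the segment from $x_k$ to $x^*$, gives $g_k^{\mathrm T}(x_k-x^*)\le17\Delta_0e^{\Delta_0}$. By convexity, $g_k^{\mathrm T}v\le1+17\Delta_0e^{\Delta_0}$ whenever $\|v\|_*\le\frac12$. So we may choose $G$ with
$$GR\le2\sqrt\kappa\,(2\Delta_0+1)(1+17\Delta_0e^{\Delta_0}).\quad\square$$

**Proof of Proposition 3.1:** We have $f(-t,-t)=-1$ for large $t$. For small $\epsilon>0$, define $a,b>0$ by
$$a-\epsilon^2b=1-\mu\epsilon,\qquad b-\epsilon^2a=\alpha^{-2}+\epsilon.$$
Consider the point $(a,b)$, with gradient $(1,1)$ and matrix $H=\operatorname{diag}(1,\alpha^{-2})$. We take two steps.

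The first step is $s=-(1,\alpha^{-2})$, with $\delta=1+\alpha^{-2}$. It leads to
$$x'=(\epsilon^2b-\mu\epsilon,\ \epsilon+\epsilon^2a),$$
where the gradient is $(-\mu,1)$. Condition (W2) holds because $\mu-\alpha^{-2}>-\rho_2$. The function decreases by $\delta+O(\epsilon)$, and the matrix becomes $\alpha^{-2}I$.

The second step is $s=\epsilon(\mu,-1)$, with $\delta=\epsilon(1+\mu^2)$. It leads to $\epsilon^2(b,a)$, where the gradient is $(1,1)$. Condition (W2) holds because the new slope is $-\rho_2\epsilon$. The function decreases by $\delta+O(\epsilon^2)$, and the matrix becomes $\alpha^{-2}\operatorname{diag}(\alpha^{-2},1)$.

For small $\epsilon$, both steps satisfy (W1). The final state is the initial one, with the coordinates exchanged and with the point and the matrix rescaled. The function $f$ is symmetric, and is positively homogeneous where it is positive. A scalar factor in $H$ is absorbed by the step size. So the two steps can be repeated indefinitely, and the iterates tend to the origin. Starting at $x'$ gives a run with $H_0=I$. $\square$

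## References

[1] M. Iri and H. Imai: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol.1 (1986), pp.455–482.

[2] H. Imai: On the Polynomiality of the Time Complexity of the Multiplicative Penalty Function Method for Linear Programming. *IPSJ SIG Notes*, Algorithms 16-2, 1990.

[3] M. Iri: A Proof of the Polynomiality of the Iri–Imai Method. *Journal of Complexity*, Vol.9 (1993), pp.269–290.

[4] J. F. Sturm and S. Zhang: New Complexity Results for the Iri–Imai Method. *Annals of Operations Research*, Vol.62 (1996).

[5] N. Z. Shor and N. G. Zhurbenko: A Minimization Method Using the Operation of Extension of the Space in the Direction of the Difference of Two Successive Gradients. *Cybernetics*, Vol.7 (1971), pp.450–459.

[6] N. Z. Shor: *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[7] J. V. Burke, A. S. Lewis and M. L. Overton: The Speed of Shor's R-Algorithm. *IMA Journal of Numerical Analysis*, Vol.28 (2008), pp.711–720.

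[8] E. Tovbis, V. Krutikov and L. Kazakovtsev: Newtonian Property of Subgradient Method with Optimization of Metric Matrix Parameter Correction. *Mathematics*, Vol.12 (2024).

[9] P. I. Stetsyuk: Convergence of r-Algorithms. *Cybernetics and Systems Analysis*, Vol.31 (1995).

[10] J. Guo and A. S. Lewis: Rescaling Nonsmooth Optimization Using BFGS and Shor Updates. Preprint, 2018.

[11] Q. Jin and A. Mokhtari: Affine-Invariant Global Non-Asymptotic Convergence Analysis of BFGS under Self-Concordance. arXiv:2507.00361, 2025.

[12] J. Gondzio and F. N. C. Sobral: Polynomial Worst-Case Iteration Complexity of Quasi-Newton Primal-Dual Interior Point Algorithms for Linear Programming. arXiv:2208.08771, 2022.

[13] Y. Xie: BFGS on Convex Nonsmooth Functions: Convergence and Failure. arXiv:2611.39599, 2026.

[14] M. J. D. Powell: Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches. *Nonlinear Programming*, SIAM–AMS Proceedings, Vol.9 (1976), pp.53–72.

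[15] Yu. Nesterov and A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
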